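\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\Rplus}{\mathbb{R}^{+}}
\newcommand{\OptCost}{\mathsf{OptCost}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{On Exact Optimal Costs for Polynomial Delay Prices\\ in Timed Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost-optimal reachability problem asks whether the infimum cost of reaching a location of a priced timed automaton is at most a given budget. Bhave, Krishna and Trivedi showed it decidable for prices that are piecewise linear in the delay, and undecidable for polynomial prices that also read the clocks. We show that it is undecidable, with four clocks, when the cost of a run is just the sum of the squares of its delays. More generally, fix a nonlinear rational polynomial $f$, non-negative on $[0,\infty)$, as a delay price, and allow linear prices and rational clock constants alongside it. We prove that the problem is decidable if and only if $f$ has no multiple root in $[0,\infty)$. The same criterion holds for finite sets of such polynomials that are all convex. In the decidable cases the optimal cost, when finite, is an algebraic number that can be computed exactly.
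\end{abstract}

\section{Introduction}

The timed automata of Alur and Dill~\cite{AD94} are a standard model of real-time systems. Priced timed automata~\cite{ALP04,BFH01} charge for waiting and for switching, so that a scheduling task becomes a search for a cheap run. When the price of waiting is linear in the delay, the cost-optimal reachability problem is PSPACE-complete, as shown by Bouyer et al.~\cite{BBBR07}. Fr\"anzle et al.~\cite{FSSW18} and Scoones et al.~\cite{SSW24} studied trade-offs between several linear prices.

Much less is known about nonlinear prices. Jurdzi\'nski and Trivedi~\cite{JT08} extended the PSPACE bound to concave prices. Bhave, Krishna and Trivedi~\cite{BKT16} extended it to piecewise linear functions of the delay with integer data, and noted that piecewise concave functions can be treated likewise. In all these cases it is enough to optimize over integer delays. In the other direction, they obtained undecidability with four clocks and prices such as $(1-x-2t)^2$, where $t$ is the delay and $x$ is a clock. Such a price vanishes exactly when a linear equation between $x$ and $t$ holds, and so serves as a new kind of guard.

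Between these results lie the polynomial prices that depend on the delay alone. The simplest is $t^2$. It reads no clock and vanishes only at $t=0$, so it provides no new guard. To our knowledge the exact problem has not been settled even for this price.

In this paper we show that the price $t^2$ already gives undecidability with four clocks. Thus one can minimize the sum of the delays of a run~\cite{CY92}, but not the sum of their squares. We then determine how far decidability extends. For one nonlinear polynomial delay price, or finitely many convex ones, the only obstruction is a multiple root in $[0,\infty)$. For instance, $t^2$ and $(t-1)^2$ give undecidable problems, whereas $t^2+\varepsilon t$ and $(t-1)^2+\varepsilon$ give decidable ones for every rational $\varepsilon>0$.

Our lower bound for $t^2$ does not make correct simulation steps free. Instead, the costs of the steps telescope against a potential, and Jensen's inequality makes the correct step the cheapest. A polynomial identity extends this to every price with a non-negative rational multiple root. For the upper bound we show that only boundedly many delays contribute a nonlinear amount to the optimal cost, although near-optimal runs may have to be arbitrarily long.

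Several ingredients come from earlier work. Counter encodings that shrink at every step appear in Brihaye et al.~\cite{BDG11}. Exits whose surcharge vanishes along an infinite computation are used by Bouyer, Jaziri and Markey~\cite{BJM15} for timed games. For irrational roots we adapt Miller's simulation~\cite{Mil00} for timed automata with irrational constants. We write a run as an average of integer runs by digitization~\cite{HMP92}; such averages are also central to~\cite{FSSW18}. Our use of distance automata follows the solution of the sequential flow problem by Colcombet, Fijalkow and Ohlmann~\cite{CFO20}; see also~\cite{GMT25}.

Section~\ref{sec:pta} fixes the model and states the results. The lower bounds are proved in Section~\ref{sec:undec} and the upper bound in Section~\ref{sec:dec}.

\section{Priced Timed Automata}\label{sec:pta}

We write $\Rplus$ for $[0,\infty)$. A \emph{clock constraint} is a finite conjunction of comparisons $x\sim c$, where $x$ is a clock, ${\sim}\in\{<,\le,=,\ge,>\}$, and $c$ is a non-negative rational.

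\paragraph{Timed automata.}
A timed automaton consists of finite sets of locations, clocks and edges. Each location has a clock constraint as its invariant. Each edge has a source, a target, a clock constraint as its guard, and a set of clocks that it resets. A \emph{run} is an alternating sequence $t_1e_1\cdots t_ne_n$ of delays $t_i\in\Rplus$ and consecutive edges $e_i$ that starts with all clocks at zero and respects the invariants and guards. The automaton is \emph{structurally non-Zeno} if every cycle resets some clock and also requires that clock to be at least a positive constant.

\paragraph{Delay prices.}
In this paper a \emph{price} is a polynomial in one variable that has rational coefficients and is non-negative on $\Rplus$. It is \emph{linear} if its degree is at most one, and \emph{nonlinear} otherwise. A priced timed automaton assigns a price to each location and a non-negative rational $\psi(e)$ to each edge $e$. The run above has cost
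\[
  \sum_{i=1}^n\bigl(f_i(t_i)+\psi(e_i)\bigr),
\]
where $f_i$ is the price of the source of $e_i$. \emph{Rescaling time by $N$} multiplies all clock constants by $N$ and replaces every price $f(t)$ by $f(t/N)$. It preserves costs. Hence the constants can always be made integers, as in~\cite{BKT16}. We allow rational constants so that the prices can stay fixed.

\begin{definition}[Cost-optimal reachability problem]
For locations $\ell$ and $\ell'$, let $\OptCost(\ell,\ell')$ be the infimum of the costs of the runs from $\ell$ to $\ell'$. The problem is to decide whether $\OptCost(\ell,\ell')\le B$, given the automaton, the two locations and a rational $B$.
\end{definition}

We omit $\ell$ and $\ell'$ when they are clear. Let $F$ be a finite set of nonlinear prices. An automaton is \emph{$F$-priced} if each location has a linear price or a price in $F$. We call $F$ \emph{coherent} if, on some interval $[0,\eta]$ with $\eta>0$, its members that vanish at $0$ are all convex or all concave. Every singleton is coherent, and so is every finite set of convex prices.

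A \emph{multiple root} of $f$ will always mean an $\alpha\in\Rplus$ with $f(\alpha)=f'(\alpha)=0$. Since prices are non-negative, every positive root is multiple.

\paragraph{Summary of Our Results.}
We begin with the square of the delay.

\begin{theorem}\label{thm:square}
It is undecidable whether $\OptCost\le 3/2$ for automata with four clocks, non-strict constraints with integer constants at most $3$, and no edge prices, under either of the following restrictions:
\begin{enumerate}
\item the automaton is structurally non-Zeno and each location has price $0$ or $t^2$;
\item every location has price $t^2$.
\end{enumerate}
\end{theorem}

The conclusion of~\cite{BKT16} remarks that, with structural non-Zenoness and non-negative prices, the problem reduces in some cases to its step-bounded version. That version is decidable for polynomial prices, so these two assumptions alone do not give an effective reduction.

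With two more clocks, any multiple root gives undecidability.

\begin{theorem}\label{thm:root}
For every nonlinear price $f$ with a multiple root there is a rational $B$ such that it is undecidable whether $\OptCost\le B$ for structurally non-Zeno automata with six clocks, no edge prices, and location prices $0$ and $f$.
\end{theorem}

The next theorem is the matching upper bound.

\begin{theorem}\label{thm:dec}
There is an algorithm that, given a coherent set $F$ in which no price has a multiple root, and an $F$-priced automaton with two locations, computes $\OptCost$ exactly. The result is either $\infty$ or a real algebraic number.
\end{theorem}

\begin{corollary}
Let $F$ be coherent. The cost-optimal reachability problem for $F$-priced automata is decidable if and only if no member of $F$ has a multiple root.
\end{corollary}

Coherence cannot be dropped from Theorem~\ref{thm:dec}. That theorem applies to each of the following two prices separately, but exact computation is impossible for the pair.

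\begin{theorem}\label{thm:pair}
Let $F=\{t+t^2,\ t-t^2+t^3\}$. It is undecidable, given an $F$-priced automaton and an integer $B$, whether the strict inequality $\OptCost<B$ holds.
\end{theorem}

\section{Undecidability}\label{sec:undec}

We prove Theorems~\ref{thm:square}, \ref{thm:root} and~\ref{thm:pair}. The reductions are written in a small language that we first translate into timed automata.

\paragraph{Register programs.}
A \emph{register program} is a finite directed graph with an initial and a final vertex, whose arcs carry instructions. Its registers hold numbers in $[0,1]$ and are initially $0$. An \emph{operand} is a register or one of the constants $0$ and $1$. There are four kinds of instruction.
\begin{itemize}
\item $\ins{guess}\ r$ gives the register $r$ an arbitrary value in $[0,1]$, at no cost.
\item $\ins{test}\ r\le s$, for operands $r$ and $s$, costs nothing and blocks unless $r\le s$.
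\item $\ins{pay}(f,n,k,a;r,s)$ takes a price $f$, integers $n\ge1$ and $k,a\ge0$, and operands $r$ and $s$. It chooses $t_1,\dots,t_n\ge a$ with sum $k+r-s$ and costs $\sum_i f(t_i)$. It blocks if there is no such choice.
\item $\ins{split}\ r$ chooses $t_1,t_2,t_3\ge0$ with sum $r$, costs $t_1^2+t_2^2+t_3^2$, and gives the register $r$ the value $t_2+t_3$.
\end{itemize}
When $n=1$ and $a=0$ we write $\ins{pay}\ f(k+r-s)$. An assignment $r:=s$ abbreviates a guess followed by two tests. An execution is \emph{complete} if it goes from the initial to the final vertex.

\begin{lemma}\label{lem:compile}
From a program with $m$ registers one can construct a structurally non-Zeno automaton, with locations $\ell$ and $\ell'$, whose runs from $\ell$ to $\ell'$ have exactly the costs of the complete executions. It has non-strict integer constraints, no edge prices, and no location prices other than $0$ and those of the program. It has $m+2$ clocks, or $m+1$ if $a=0$ throughout. If $k=a=0$ throughout, its constants are at most $3$.
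\end{lemma}

\begin{proof}
Use a clock $x_r$ for each register $r$, and a clock $z$. Let $H\ge3$ be the least integer with $H\ge k+2$ for every $k$ in the program. Each vertex becomes a location, which is entered with $z=0$ and $x_r=r$ for all $r$. Each arc becomes a module that lasts exactly $H$ time units. All invariants are trivial, and prices are $0$ unless stated otherwise.

For an operand $r$ and an integer $j\ge1$, let $[r,j]$ denote an edge with guard $x_r=j$, or with guard $z=j-r$ if $r$ is a constant. Before any reset, this edge is enabled exactly at time $j-r$ of the module. The first part of the module is as follows.
\begin{itemize}
\item For $\ins{guess}\ r$ it is one unguarded edge.
\item For $\ins{test}\ r\le s$ it is $[s,1]$ followed by $[r,1]$. This is possible exactly when $1-s\le1-r$.
\item For $\ins{pay}(f,n,k,a;r,s)$ it is $[r,1]$ followed by $n$ locations of price $f$, the last of which is left by $[s,k+1]$. The $n$ delays sum to $k+r-s$. If $a>0$, one further clock is reset on entering each of these locations and must be at least $a$ on leaving it.
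\item For $\ins{split}\ r$ it is $[r,1]$ followed by three locations of price $t^2$, the last of which is left by $[0,1]$. The edge between the first two resets $x_r$. The three delays sum to $r$, and $x_r=t_2+t_3$ at time $1$.
\end{itemize}
For every permitted choice, this part can be finished by time $H-1$.

The module ends in a location that has, for each register $r$, a self-loop resetting $x_r$. Its guard is $x_r=H$ if the instruction leaves $r$ unchanged, $x_r=H-1$ if it splits $r$, and $z\ge H-1\wedge x_r\ge2$ if it guesses $r$. The location is left by an edge that has guard $z=H\wedge\bigwedge_r x_r\le1$ and resets $z$.

If the loop for $r$ is not taken, then $x_r\ge2$ at time $H$, so it must be taken. It can be taken only once, at time $H-r'$, where $r'$ is the new value of $r$. For a guess, every time in $[H-1,H]$ is possible. Hence the module ends with $x_r=r'$, as required. Finally, every cycle contains one of these self-loops or the last edge of a module, and each such edge resets a clock that it requires to be at least $2$.
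\end{proof}

\paragraph{Two-counter machines.}
A two-counter machine $\mathcal M$ starts with $c_1=c_2=0$. An instruction either halts, or increments a counter, or branches on a counter $c_i$. In the last case it takes a \emph{zero transition} if $c_i=0$ and a \emph{decrement transition} otherwise. Halting is undecidable~\cite{Min67}. We may assume that a machine that does not halt reaches arbitrarily large counter values: add a third counter that counts steps, and apply Minsky's prime-power encoding of three counters into two.

Our programs for $\mathcal M$ have a vertex for each instruction and are built from acyclic \emph{blocks}. An \emph{initial block} leads to the first instruction. Each transition of $\mathcal M$ has a \emph{step block}. From every instruction an \emph{exit block} leads to the final vertex.

Fix a rational $B$ and a continuous function $\Psi$ of the registers. The \emph{excess} of an execution of a block is
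\[
  \text{its cost}+\Psi(\text{registers after})-\Psi(\text{registers before}).
\]
Here $\Psi(\text{registers before})$ is read as $B$ for the initial block, and $\Psi(\text{registers after})$ is read as $0$ for an exit block. The cost of a complete execution is then $B$ plus its total excess.

\begin{lemma}\label{lem:scheme}
Suppose that the following hold.
\begin{enumerate}
\item[(a)] All excesses are non-negative.
\item[(b)] An execution of the initial block and some step blocks that has excess zero takes the same transitions as the run of $\mathcal M$. Any exit block that follows it has positive excess.
\item[(c)] If $\mathcal M$ does not halt, there are complete executions of arbitrarily small excess.
\end{enumerate}
Then the infimum cost of a complete execution is at most $B$ if and only if $\mathcal M$ does not halt.
\end{lemma}

\begin{proof}
One direction is (c). Suppose that $\mathcal M$ halts after $n$ transitions. Consider the complete executions with at most $n$ step blocks, together with the executions of the initial block and exactly $n+1$ step blocks. By (a) and (b), each has positive excess.

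These executions follow finitely many paths of the program. Along each path the permitted choices form a compact set, because they are bounded and subject only to non-strict linear constraints. The excess is continuous on that set. So these excesses have a common lower bound $\varepsilon>0$. Every complete execution is one of these executions or extends one. By (a), it costs at least $B+\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}

It suffices to have a routine whose cheapest behaviour, measured against a potential, is to halve a register.

\begin{lemma}\label{lem:halve}
Let $\Phi$ and $G$ be continuous on $[0,1]$, with $\Phi(0)=G(0)=0$, $\Phi(1)$ rational, and $G(x)>\Phi(x)$ for $x>0$. Suppose that there are instruction sequences $\ins{halve}(r)$ and $\ins{leave}(r)$ with these properties.
\begin{itemize}
\item $\ins{halve}(r)$ changes only $r$ and possibly a scratch register. If it changes $r$ from $x$ to $y$, it costs at least $\Phi(x)-\Phi(y)$. Equality is possible for every $x$, and it forces $y=x/2$.
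\item $\ins{leave}(r)$ changes no register, and its least cost is $G(r)$.
\end{itemize}
Then it is undecidable whether the infimum cost is at most $3\Phi(1)$ for programs built from these sequences, guesses and tests, with three registers besides the scratch register.
\end{lemma}

\begin{proof}
Use registers $r_0,r_1,r_2$, and represent the counters by $r_i=2^{-c_i}r_0$ for $i=1,2$. The initial block sets all three to $1$. Every step block first halves all three, and then continues as follows.
\begin{itemize}
\item Increment of $c_i$: $\ins{halve}(r_i)$.
\item Zero transition on $c_i$: $\ins{test}\ r_0\le r_i$.
\item Decrement of $c_i$: $\ins{halve}(r_0)$; $\ins{halve}(r_{3-i})$; $\ins{test}\ r_i\le r_0$.
\end{itemize}
An exit block applies $\ins{leave}$ to each of the three registers.

Apply Lemma~\ref{lem:scheme} with $\Psi=\Phi(r_0)+\Phi(r_1)+\Phi(r_2)$ and $B=3\Phi(1)$. Condition (a) follows from the hypotheses. In an execution of excess zero every halving is exact, so the representation is maintained and $r_0>0$. The test of a zero transition then succeeds exactly when $c_i=0$, and that of a decrement exactly when $c_i\ge1$ beforehand. An exit has excess at least $G(r_0)-\Phi(r_0)>0$. This proves (b).

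If $\mathcal M$ does not halt, follow it for $n$ transitions with excess zero. The three registers are then at most $2^{-n}$, so the least excess of an exit tends to $0$ as $n$ grows. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
Take $\Phi(x)=x^2/2$ and $G(x)=x^2$. Let $\ins{leave}(r)$ pay $r^2$, and let $\ins{halve}(r)$ be $\ins{split}\ r$. With $x=t_1+t_2+t_3$ and $y=t_2+t_3$,
\[
  t_1^2+t_2^2+t_3^2=\frac{x^2}{2}-\frac{y^2}{2}+\frac{(x-2y)^2}{2}+\frac{(t_2-t_3)^2}{2}.
\]
(This is the power balance of one stage of the classical $R$--$2R$ resistor ladder.) So Lemma~\ref{lem:halve} applies with no scratch register, and Lemma~\ref{lem:compile} gives the first statement.

For the second statement, give every location of price $0$ the price $t^2$ and a self-loop with no guard and no resets. Deleting these loops from a run, and merging the adjacent delays, gives a run of the old automaton of no greater cost. Conversely, a formerly free delay $t$ can be cut into $n$ equal parts, which cost $t^2/n$ in total. Hence the optimal cost is unchanged.
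\end{proof}

\subsection{Proof of Theorem~\ref{thm:root}}

The identity above depends on the homogeneity of $t^2$. For a general polynomial, all its monomials must telescope at once, and only non-negative combinations of payments are available. The next lemma meets both requirements.

\begin{lemma}\label{lem:identity}
Let $g$ be a polynomial of degree $d\ge2$ with $g(0)=g'(0)=0$. There are positive integers $A,b_0,\dots,b_{d-2}$ such that
\[
  G(x)=\sum_{j=0}^{d-2}b_j\,2^j g(x/2^j)
  \qquad\text{satisfies}\qquad
  G(x)=A\,g(x)+2\,G(x/2).
\]
\end{lemma}

\begin{proof}
It suffices to find positive rationals and clear denominators. Let
\[
  P(q)=\prod_{i=1}^{d-1}(q-2^{-i})=\sum_{l=0}^{d-1}(-1)^l s_l\,q^{d-1-l},
\]
where $s_l$ is the $l$th elementary symmetric function of $2^{-1},\dots,2^{-(d-1)}$. Since $s_1<1$ and $s_{l+1}\le s_1s_l$, the numbers $s_l$ are positive and strictly decreasing. Put $A=P(1)>0$ and
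\[
  Q(q)=\frac{P(1)-P(q)}{1-q}=\sum_{j=0}^{d-2}b_jq^j .
\]
Then $b_j=\sum_{l=0}^{d-2-j}(-1)^ls_l>0$.

With these coefficients fixed, the claimed identity is linear in $g$. So we check it for the monomials $x^k$ with $2\le k\le d$. Put $q=2^{1-k}$, which is a root of $P$. Then $G(x)=Q(q)x^k$, and
\[
  G(x)-2G(x/2)=(1-q)Q(q)x^k=Ax^k. \qedhere
\]
\end{proof}

For example, for every cubic $g$ as in the lemma we may take $G(x)=2g(x)+16g(x/2)$ and $A=3$.

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Let $\alpha$ be a multiple root of $f$. We may replace $f(t)$ by $f(t/N)$ for a positive integer $N$, since dividing the constants of the resulting automaton by $N$ restores the price $f$.

\medskip\noindent\emph{Case 1: $\alpha$ is rational.}
The lowest nonzero term of $f(\alpha+x)$ has degree at least two and a positive coefficient. So $f$ is strictly convex just to the right of $\alpha$. After rescaling, we may assume that $\alpha$ is an integer and that $g(x)=f(\alpha+x)$ is strictly convex on $[0,1]$. We have $g(0)=g'(0)=0$, and $g>0$ on $(0,1]$. Take $A$, $b_j$ and $G$ from Lemma~\ref{lem:identity}, and put $\Phi(x)=2G(x/2)$. Then $G$ is strictly convex on $[0,1]$, $\Phi(1)$ is rational, and $G-\Phi=Ag$.

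The instruction $\ins{pay}(f,n,n\alpha,\alpha;r,s)$ blocks unless $r\ge s$. Otherwise its least cost is $n\,g((r-s)/n)$, by Jensen's inequality. Executing it $b_j$ times with $n=2^j$, for each $j$, therefore has least cost $G(r-s)$. We call this \emph{paying $G(r-s)$}. In the same way we can pay $A\,g(r)$.

Let $\ins{leave}(r)$ pay $G(r)$. Let $\ins{halve}(r)$ guess a scratch register $y$, pay $G(r-y)$, pay $A\,g(y)$, and assign $r:=y$. If $r$ starts at $x$, then for each $y\in[0,x]$ the least cost is
\[
  G(x-y)+A\,g(y)=\Phi(x)-\Phi(y)+\bigl[G(x-y)+G(y)-2G(x/2)\bigr].
\]
By strict convexity the bracket is non-negative and vanishes exactly at $y=x/2$. So Lemma~\ref{lem:halve} applies. There are four registers in all, and Lemma~\ref{lem:compile} gives at most six clocks.

\medskip\noindent\emph{Case 2: $\alpha$ is irrational.}
We count by an irrational rotation, as Miller does~\cite{Mil00}. Two extra registers let us check that a counter is nonzero using only non-strict tests, as Lemma~\ref{lem:scheme} requires.

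After rescaling, $\alpha=k+\beta$ with an integer $k\ge1$ and an irrational $\beta\in(0,1)$, and $\alpha$ is the only root of $f$ in $[k-1,k+2]$. Let $\ins{rot}(s,r)$ be a choice between $\ins{pay}\ f(k+r-s)$ and $\ins{pay}\ f(k+1+r-s)$. It can be executed at no cost exactly when $r\equiv s+\beta\pmod 1$. We use registers $r_1,r_2,y,\lo,\hi$ and the following blocks.
\begin{itemize}
\item Initial block: $\ins{guess}\ \lo$; $\ins{rot}(0,\lo)$; $\hi:=\lo$.
\item Increment of $c_i$: $\ins{guess}\ y$; $\ins{rot}(r_i,y)$; $r_i:=y$; $\lo:=\min(\lo,y)$; $\hi:=\max(\hi,y)$.
\item Zero transition on $c_i$: $\ins{test}\ r_i\le0$.
\item Decrement of $c_i$: $\ins{test}\ \lo\le r_i$; $\ins{test}\ r_i\le\hi$; $\ins{guess}\ y$; $\ins{rot}(y,r_i)$; $r_i:=y$.
\item Exit: $\ins{guess}\ y$; $\ins{pay}\ f(k+y)$; $\ins{pay}\ f(k+y-\lo)$.
\end{itemize}
A minimum or maximum is implemented by two branches, each starting with a non-strict test.

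Apply Lemma~\ref{lem:scheme} with $\Psi=0$ and $B=0$, so that excess equals cost and (a) holds. By induction, an execution of cost zero has two properties between blocks. First, $r_i\equiv c_i\beta\pmod1$. Second, $\lo$ and $\hi$ are the least and greatest fractional parts of $\beta,2\beta,\dots,n\beta$, where $n$ is the maximum of $1$ and all counter values so far. In particular $0<\lo\le\hi<1$. The test of a zero transition therefore succeeds only if $c_i=0$, and the tests of a decrement succeed exactly when $c_i>0$. An exit of cost zero would need $y=\beta=y-\lo$, which is impossible. This proves (b).

If $\mathcal M$ does not halt, we can follow it forever at no cost by always choosing $r_i\in[0,1)$. Then $n\to\infty$, and so $\lo\to0$. Exiting with $y=\beta$ costs $f(\alpha-\lo)$, which tends to $0$. This proves (c). There are five registers and $a=0$ throughout, so Lemma~\ref{lem:compile} gives six clocks.
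\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
We reduce from Post's correspondence problem~\cite{Post46}, using Paterson's matrix encoding~\cite{Pat70}. Let $(u_i,v_i)$ be finitely many pairs of words over the digits $1$ and $2$. Write $\langle u\rangle$ for the value of $u$ in base $3$, which determines $u$. Define integer matrices $T_i$ by
\[
  T_i(a,b,c)=\bigl(3^{|u_i|}a+\langle u_i\rangle c,\ \ 3^{|v_i|}b+\langle v_i\rangle c,\ \ c\bigr).
\]
A sequence $w=i_1\cdots i_n$ with $n\ge1$ is a solution exactly when the first two coordinates of $T_{i_n}\cdots T_{i_1}(0,0,1)$ agree. Fix an integer $\Lambda\ge2\max_i\|T_i\|_\infty\ge2$. For non-negative vectors $h_j=(a_j,b_j,c_j)$, $0\le j\le n$, put
\[
  Q_w=16\Bigl(a_0^2+b_0^2+\sum_{j=1}^n\|\Lambda h_j-T_{i_j}h_{j-1}\|_2^2+(a_n-b_n)^2\Bigr)-c_n^2 .
\]

We claim that $Q_w$ takes a negative value exactly when $w$ is a solution. Let $h_0^*=(0,0,c_0)$ and $h_j^*=T_{i_j}h_{j-1}^*/\Lambda$. If $w$ is a solution, the choice $h_j=h_j^*$ with $c_0>0$ gives $Q_w=-c_n^2<0$.

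Conversely, suppose that $Q_w<0$. Let $\varepsilon\ge0$ be the square root of the expression in parentheses, so that $c_n>4\varepsilon$. By induction $\|h_j-h_j^*\|_\infty\le\varepsilon$, since $\varepsilon/2+\varepsilon/\Lambda\le\varepsilon$. Write $h_n^*=\gamma(a,b,1)$, where $(a,b,1)=T_{i_n}\cdots T_{i_1}(0,0,1)$. Then $\gamma\ge c_n-\varepsilon>3\varepsilon$, while $\gamma|a-b|\le|a_n-b_n|+2\varepsilon\le3\varepsilon$. So the integers $a$ and $b$ are equal, which proves the claim.

The program guesses $w$ letter by letter. It guesses the coordinates of $h_0,h_1,\dots,h_n$ as the lengths of consecutive subintervals of $[0,1]$, starting at $0$. Its registers hold the seven endpoints belonging to two successive vectors. The form $Q_w$ is the sum of a form in $h_0$, a form in $(h_{j-1},h_j)$ for each $j$, and a form in $h_n$. These come from a finite list and have symmetric integer matrices. The program pays for them in turn, as follows.

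Let $y_1,\dots,y_m$ be the consecutive lengths on which one form depends, and put $Y_{ij}=y_i+\dots+y_j$, with empty sums equal to $0$. For $i<j$,
\[
  2y_iy_j=Y_{ij}^2-Y_{i+1,j}^2-Y_{i,j-1}^2+Y_{i+1,j-1}^2 .
\]
So the form is a sum of terms $\kappa Y^2$, where $\kappa$ is an integer and $Y$ is a difference of two registers. For such a term, pay $Y+Y^2$ if $\kappa>0$ and $Y-Y^2+Y^3$ if $\kappa<0$, in either case $|\kappa|$ times. Then make linear payments on the individual $y_i$ so that the linear terms total $N(y_1+\dots+y_m)$. Here $N$ is one integer, large enough for every form in the list. At the end, pay $2N(1-p)$, where $p$ is the last endpoint.

Each $h_j$ occurs in exactly two forms, so all linear terms add up to $2N$. The total cost is $2N+Q_w+E_w$, where $E_w$ is a sum of cubes of non-negative linear forms. A cost below $2N$ forces $Q_w<0$. Conversely, if $Q_w<0$ at some point, multiplying all $h_j$ by a small positive factor makes the intervals fit in $[0,1]$ and makes $Q_w+E_w$ negative. By Lemma~\ref{lem:compile}, $\OptCost<2N$ exactly when the instance has a solution.
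\end{proof}

\section{Decidable Subclasses}\label{sec:dec}

We now prove Theorem~\ref{thm:dec}. Bounding the length of runs will not work. For example, spending one time unit in a location with a self-loop and price $t+t^2$ costs at best $1+1/n$ with $n$ delays. We instead bound the number of nonlinearly priced delays that stay away from zero, and then decide whether the others can be made to tend to zero together.

\paragraph{Paths and threads.}
Fix an automaton as in the theorem, and rescale time so that its constants are integers. This preserves the hypotheses on $F$. Let $W$ be the set of edge sequences, or \emph{paths}, of the runs from $\ell$ to $\ell'$. It is a regular language that can be computed from the region automaton~\cite{AD94}. If $W$ is empty, then $\OptCost=\infty$. Otherwise find a run with rational delays, and let $U$ be its cost plus one.

Choose an integer $D\ge1$, larger than every clock constant, such that $f(t)>U$ for all $f\in F$ and $t>D$. In a run of cost at most $U$, a delay longer than $D$ has a linear, hence non-decreasing, price. Shortening it to $D$ preserves all constraints and does not increase the cost. So we consider only delays in $[0,D]$.

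For $w=e_1\cdots e_n\in W$, the delay vectors $t\in[0,D]^n$ that give a run form a nonempty convex set. This set is defined by comparing sums of consecutive $t_i$ with integers. Its closure $P_w$ is obtained by making the comparisons non-strict. With $C_w(t)=\sum_i(f_i(t_i)+\psi(e_i))$, continuity gives
\[
  \OptCost=\inf_{w\in W}\ \min_{t\in P_w}C_w(t).
\]

A \emph{thread} of $w$ is an integer point of $P_w$. One can construct a finite automaton $\mathcal N$ that reads $(e_1,d_1)\cdots(e_n,d_n)$ and accepts exactly when $w\in W$ and $d$ is a thread of $w$. It runs an automaton for $W$, stores the integer clock values truncated at $D$, and checks the non-strict constraints.

Every $t\in P_w$ is the mean of a random thread. To see this, put $\tau_i=t_1+\dots+t_i$, choose $\theta$ uniformly in $[0,1)$, and let
\[
  d_i=\lfloor\tau_i+\theta\rfloor-\lfloor\tau_{i-1}+\theta\rfloor .
\]
This rounding~\cite{HMP92} preserves non-strict integer bounds on the differences $\tau_j-\tau_i$, and $d_i$ has mean $t_i$. The threads that occur with positive probability are the \emph{threads of $t$}.

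\paragraph{Heavy and light positions.}
A \emph{minimizer} is a pair $(w,t)$ such that $w\in W$, the vector $t$ minimizes $C_w$ on $P_w$, and $C_w(t)\le U$. There are minimizers with cost arbitrarily close to $\OptCost$.

By hypothesis, no member of $F$ has a positive root, and $f'(0)>0$ whenever $f\in F$ and $f(0)=0$. So we can compute positive rationals $\eta<1$, $c$ and $M$ with these properties.
\begin{itemize}
\item The members of $F$ that vanish at $0$ satisfy $f'\ge c$ on $[0,\eta]$. They are all strictly convex there, or all strictly concave there.
\item Every positive slope of a linear price of the automaton is at least $c$.
\item Every price of the automaton satisfies $|f'|\le M$ and $|f''|\le M$ on $[0,D]$.
\end{itemize}

A position $i$ of a path has a \emph{fixed charge} if $\psi(e_i)+f_i(0)>0$. A position of a minimizer is
\begin{itemize}
\item \emph{heavy} if it has a fixed charge, or if $f_i\in F$ and $t_i\ge\eta$;
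\item \emph{active} if it is not heavy and $f_i$ is not the zero polynomial;
\item \emph{light} if it is active and $f_i\in F$.
\end{itemize}
The cost of a heavy position has a computable positive lower bound. Hence a minimizer has at most $h$ heavy positions, for a computable $h$. At an active position, $f_i'(t_i)\ge c$ and $f_i(t_i)\ge ct_i$. Hence the active delays sum to at most $U/c$. Positions that are neither heavy nor active cost nothing.

\begin{lemma}\label{lem:sparse}
There is a computable integer $R$ such that $\sum_{i\text{ active}}d_i\le R$ for every minimizer $(w,t)$ and every thread $d$ of $t$.
\end{lemma}

\begin{proof}
Since $t$ minimizes $C_w$ on a convex set, $\nabla C_w(t)\cdot(d-t)\ge0$ for all $d\in P_w$. This quantity has mean zero over the threads of $t$, so it is zero for each of them. Therefore
\[
  c\sum_{i\text{ active}}d_i
  \le\sum_{i\text{ active}}f_i'(t_i)d_i
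  =\sum_{i\text{ active}}f_i'(t_i)t_i+\sum_{i\text{ heavy}}f_i'(t_i)(t_i-d_i)
  \le\frac{MU}{c}+hMD. \qedhere
\]
\end{proof}

The next lemma is the only place where coherence is needed. The bound $K$ in it does not depend on $\delta$.

\begin{lemma}\label{lem:few}
There is a computable integer $K$ with the following property. For every $\delta\in(0,\eta)$ there is an $\varepsilon>0$ such that every minimizer of cost less than $\OptCost+\varepsilon$ has at most $K$ light positions with $t_i\ge\delta$.
\end{lemma}

\begin{proof}
If no member of $F$ vanishes at $0$, there are no light positions. Otherwise there are two cases.

\medskip\noindent\emph{The concave case.}
Let $(w,t)$ be a minimizer. Suppose that two threads $d,d'$ of $t$ agree at all heavy positions and differ at a light one. Both have positive probability, so $t+s(d-d')\in P_w$ whenever $|s|$ is small. As functions of $s$, the heavy terms of $C_w$ are constant, the other terms are concave, and one is strictly concave. So $s=0$ is not a minimum, which is a contradiction.

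Thus the threads of $t$ have at most $(D+1)^h$ different restrictions to the light positions. By Lemma~\ref{lem:sparse}, each restriction has at most $R$ nonzero entries. So at most $K=R(D+1)^h$ light positions have $t_i>0$.

\medskip\noindent\emph{The convex case.}
For a word $u$ of edges, let $Z(u)$ be the following relation on the states of $\mathcal N$. It relates $p$ to $q$ if $\mathcal N$ can go from $p$ to $q$ reading $u$ with delay zero at every position whose location price is nonzero. Then $Z(uu')$ is the composition of $Z(u)$ and $Z(u')$.

Put $m=2R+3$. By Ramsey's theorem we can compute $K_0$ such that every colouring of the pairs from a $K_0$-element set by such relations has a monochromatic subset of size $m+1$. Let $K=(h+1)K_0$ and
\[
  \varepsilon=\min\{f(x)-2f(x/2)\ :\ f\in F,\ f(0)=0,\ \delta\le x\le\eta\}.
\]
Strict convexity gives $\varepsilon>0$.

Suppose that a minimizer $(w,t)$ has more than $K$ light positions with $t_i\ge\delta$. Then $K_0$ of them lie in a factor of $w$ that has no heavy position. Colour each pair $i<j$ of these by $Z(e_i\cdots e_{j-1})$. A monochromatic subset, of colour $J$, gives a factorization
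\[
  w=w_1\,v\,w_2,\qquad v=u_1\cdots u_m .
\]
Here $v$ has no heavy position, and each $u_a$ begins at a light position with delay at least $\delta$. Also $Z(u_a)=J$ for all $a$, and $Z(u_1u_2)=J$. Hence $J$ is idempotent, and $Z$ maps every nonempty product of the $u_a$ to $J$.

Let $w'=w_1vvw_2$. From each thread $d$ of $t$ we build two threads of $w'$. By Lemma~\ref{lem:sparse}, there are $a\le R+1$ and $b\ge R+3$ such that $d$ vanishes at all active positions of $u_a$ and of $u_b$. Take an accepting run of $\mathcal N$ on $(w,d)$. Its states before and after $u_a$ are related by $J$. We can therefore replace its passage over $u_a$ by a passage over $u_a\cdots u_mu_1\cdots u_a$ that has delay zero wherever the price is nonzero. The result is an accepting run over $w'$. So $w'\in W$, and we obtain a thread $d'$ of $w'$. Doing the same with $b$ in place of $a$ gives a thread $d''$.

Let $t'\in P_{w'}$ be the mean of $(d'+d'')/2$. It agrees with $t$ on $w_1$ and $w_2$. An active position $i$ of $v$ has two copies in $vv$. In each of $d'$ and $d''$, one copy receives $d_i$ and the other receives $0$. So the two delays in $t'$ sum to $t_i$. Since $f_i(0)=0$ and $f_i$ is convex on $[0,t_i]$, together they cost at most $f_i(t_i)$. The remaining positions of $vv$ cost nothing.

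If $i$ is the first position of $u_{R+2}$, then $d'$ puts $d_i$ on the second copy and $d''$ puts it on the first. So both copies have delay $t_i/2$ in $t'$, which saves at least $\varepsilon$. Hence
\[
  \OptCost\le C_{w'}(t')\le C_w(t)-\varepsilon. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

We describe the limits of near-optimal runs by finitely many objects. A \emph{marked path} is a path in $W$ in which some positions are marked, including all those with a fixed charge. Its \emph{skeleton} $\bar e=(\bar e_1,\dots,\bar e_k)$ is the sequence of its marked edges. An unmarked position whose price is in $F$ is called \emph{minor}. If the marked positions are $i_1<\dots<i_k$, the \emph{type} of a thread $d$ is
\[
  (d_{i_1},\dots,d_{i_k},\lambda),\qquad\text{where}\quad
  \lambda=\sum_{i\text{ unmarked}}f_i'(0)\,d_i .
\]

A type is \emph{admissible} if $\lambda\le MR$. The numbers $f_i'(0)$ in this sum are non-negative rationals from a fixed finite set. So $\lambda$ is a multiple of a fixed positive rational, and for each $k$ the admissible types lie in a computable finite set. At a minor position $f_i'(0)\ge c$. Hence the minor delays of a thread of admissible type sum to at most $R'=\lceil MR/c\rceil$.

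Let $\bar f_j$ be the price of the source of $\bar e_j$, and put
\[
  V_{\bar e}(s_1,\dots,s_k,\lambda)=\lambda+\sum_{j=1}^k\bigl(\bar f_j(s_j)+\psi(\bar e_j)\bigr).
\]
Suppose that $t$ is the mean of a random thread of admissible type, and let $\bar\sigma$ be its mean type. Then $V_{\bar e}(\bar\sigma)$ is obtained from $C_w(t)$ by replacing $f_i(t_i)$ with $f_i'(0)t_i$ at the minor positions. Therefore
\begin{equation}\label{eq:error}
  |C_w(t)-V_{\bar e}(\bar\sigma)|\le M\sum_{i\text{ minor}}t_i^2\le MR'\max_{i\text{ minor}}t_i ,
\end{equation}
where an empty maximum is $0$.

\begin{definition}
A \emph{profile} is a pair $(\bar e,S)$, where $\bar e$ is a sequence of $k\le h+K$ edges and $S$ is a nonempty set of admissible types with $k$ marks. Its \emph{value} is the minimum of $V_{\bar e}$ on the convex hull of $S$.

A set $X$ of minor positions of a marked path with skeleton $\bar e$ is \emph{blocking} if, for some $\sigma\in S$, no thread of type $\sigma$ vanishes on $X$. The profile is \emph{realizable} if, for every $n$, some marked path with skeleton $\bar e$ has no blocking set of size at most $n$.
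\end{definition}

\begin{lemma}\label{lem:realizable}
It is decidable whether a profile is realizable.
\end{lemma}

\begin{proof}
A distance automaton is a nondeterministic finite automaton with non-negative integer weights on its transitions. It gives each accepted word the least total weight of an accepting run. Hashiguchi~\cite{Has82} proved that it is decidable whether these weights are bounded over all accepted words.

The marked paths with skeleton $\bar e$ form a regular language $L$. A finite automaton can check that a thread has a given type, because $\lambda$ only increases and has finitely many possible values up to $MR$. Encode $X$ by a bit at each position. For each $\sigma$, the pairs of a marked path and a set $X$ such that some thread of type $\sigma$ vanishes on $X$ then form a regular language. By complement and finite union, so do the pairs in which $X$ is blocking.

Take an automaton for these pairs, let it guess the bits, and give weight one to each position placed in $X$. The resulting distance automaton accepts the members of $L$ that have a blocking set, and gives each the least size of such a set. The profile is realizable exactly when this automaton rejects some member of $L$ or its weights are unbounded. Both conditions are decidable.
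\end{proof}

\begin{lemma}\label{lem:value}
$\OptCost$ is the least value of a realizable profile.
\end{lemma}

\begin{proof}
Let $(\bar e,S)$ be realizable, and let its value be attained at the convex combination $\bar\sigma=\sum_{\sigma\in S}p_\sigma\sigma$. Given $n\ge1$, choose a marked path $w$ with skeleton $\bar e$ that has no blocking set of size at most $nR'$. A thread with type in $S$ is nonzero at no more than $R'$ minor positions. So for each $\sigma\in S$ we can successively choose $n$ threads of type $\sigma$, each vanishing at the minor positions where an earlier one is nonzero. These threads need not be distinct.

Pick $\sigma$ with probability $p_\sigma$, and then one of its $n$ threads uniformly. The mean $t\in P_w$ has $t_i\le D/n$ at every minor position. By~\eqref{eq:error},
\[
  \OptCost\le C_w(t)\le V_{\bar e}(\bar\sigma)+MR'D/n .
\]
Letting $n\to\infty$ shows that $\OptCost$ is at most the value of the profile.

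For the converse, apply Lemma~\ref{lem:few} with $\delta=1/n$ for each $n>1/\eta$. We obtain minimizers $(w^n,t^n)$ whose costs tend to $\OptCost$ and which have at most $K$ light positions with $t^n_i\ge1/n$. Mark these positions and the heavy ones. There are at most $h+K$ marks, and every minor position has $t^n_i<1/n$. By Lemma~\ref{lem:sparse}, every thread of $t^n$ has admissible type.

Pass to a subsequence on which the skeleton is a constant $\bar e$ and the distribution of the type converges, say to $(p_\sigma)$. Let $S=\{\sigma:p_\sigma>0\}$. By~\eqref{eq:error},
\[
  \OptCost=V_{\bar e}\Bigl(\sum_{\sigma\in S}p_\sigma\sigma\Bigr),
\]
which is at least the value of $(\bar e,S)$.

It remains to show that this profile is realizable. Fix $m$, and let $X$ be a set of at most $m$ minor positions of $w^n$. A random thread of $t^n$ has non-negative integer entries. So it is nonzero somewhere on $X$ with probability at most $\sum_{i\in X}t^n_i\le m/n$. For large $n$ in the subsequence, $m/n$ is smaller than the probability of each type in $S$. Each such type then has a thread that vanishes on $X$. Hence $w^n$ has no blocking set of size at most $m$.
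\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
List the finitely many profiles, and keep the realizable ones by Lemma~\ref{lem:realizable}. The value of each is the minimum of a rational polynomial on a rational polytope. By quantifier elimination for the real field~\cite{Tar51}, it is an algebraic number for which a defining polynomial and an isolating interval can be computed. By Lemma~\ref{lem:value}, the least of these numbers is $\OptCost$.
\end{proof}

\section{Conclusion and Future Work}

Decidability of cost-optimal reachability does not extend from piecewise linear delay prices even to the square of the delay. For a single polynomial price, and for coherent finite sets of them, it extends exactly to the prices with no multiple root in $\Rplus$.

We have not classified the sets that are not coherent and have no multiple root. Theorem~\ref{thm:pair} rules out exact computation for one such set, but does not settle the non-strict comparison for it. We have also not determined the complexity of the decidable cases, or whether the price $t^2$ gives undecidability with fewer than four clocks.

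\end{document}
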